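# Complete construction of tree-like relational features in optimal quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the cost of complete propositionalization with tree-like features. Suppose that a template and a dataset have total length $N$, and that the features admitted by the template produce $K$ different Boolean columns on the data. We construct one feature for each column in time $N^{\log_2 K+O(1)}$, with no limit on the size or depth of features. The exponent is optimal up to an additive constant. This holds unconditionally when the features must be written down, and under the strong exponential time hypothesis when only the columns are required. If the columns have bounded VC dimension, the construction takes polynomial time. The main tool is a theorem on coloured closure systems. It implies that every column is produced by the most specific feature of a few facts, no more than the Littlestone dimension of the table. The method also applies to recursive templates and to cyclic features of bounded treewidth.

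**Keywords** Propositionalization · Inductive logic programming · Output-sensitive enumeration · Littlestone dimension

## 1 Introduction

Propositionalization turns a relational learning problem into a table. The rows are examples, here finite sets of ground facts. The columns record the truth values of features, here existentially quantified conjunctions. An attribute-value learner is trained on this table alone, so a repeated column tells it nothing new and an omitted column is not available to it. The ideal outcome is a *complete* feature set, with exactly one feature for each column that the language can produce.

Kuželka and Železný (2011) pursued completeness, up to redundancy, for tree-like features. Their algorithm RELF builds features from blocks and discards reducible and redundant blocks early. It handles long features in experiments, but it can be forced to keep exponentially many blocks for a table with two columns (Example 2). The other standard method forms products of examples and is exponential in their number. Moreover, deciding whether one prescribed column occurs is NP-hard (Haussler 1989), and EXPTIME-complete when the depth is unbounded (Funk et al. 2019). These results leave a basic question open: *if the complete table is small, can it be found quickly?*

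We answer this question. Let $N$ be the length of the input and $K$ the number of different columns.

1. A complete feature set can be constructed in time $N^{\log_2K+O(1)}$, without knowing $K$ in advance.
2. The exponent $\log_2 K$ is necessary. In particular, time polynomial in $N$ and $K$ is impossible.
3. The time is polynomial whenever the VC dimension of the table is bounded. This includes every class of inputs, closed under deleting examples, on which the number of columns is polynomial in the number of rows.

The algorithm is block-wise, but it uses a different pruning principle from RELF. It keeps only blocks that are most specific for some set of at most $r$ facts, which we call an *anchor*. Such blocks can be built from one another. The difficulty is to show that a small $r$ loses no column, although it may lose almost all blocks.

Section 2 defines features and tables, and Sect. 3 introduces anchors. Section 4 bounds their size. Sections 5 and 6 give the algorithm. Section 7 treats learning and cyclic features, and Sect. 8 gives the lower bounds. Related work is discussed in Sect. 9, and Sect. 10 concludes. Lemmas and proofs are collected in the Appendix.

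## 2 Features

We use the language of Kuželka and Železný (2011), stated inductively.

**Definition 1** (Template) A *template* $\tau$ is a finite set of atoms whose arguments are *types*. Each argument is marked as an input ($+$) or an output ($-$), and each atom has at most one input. An atom without an input is a *root atom*. The template is *ordered* if the types can be strictly ordered so that the input type of each atom precedes its output types. Otherwise it is *recursive*.

**Definition 2** (Block, Feature) Let $a\in\tau$. An *$a$-block* consists of a *root*, which is an atom with the predicate of $a$ and pairwise distinct variables, and of one or more blocks *grafted* on each output variable of the root. A $b$-block may be grafted on an output of type $t$ if $b$ has an input of type $t$. Grafting identifies the input variable of its root with that output variable and keeps all other variables apart. Blocks are finite. A *feature* is an $a$-block for a root atom $a$.

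For ordered templates these are exactly the features of Kuželka and Železný. Our upper bounds also hold for recursive templates.

A dataset $E$ consists of $m$ examples. We rename constants apart and regard facts of different examples as different. The length of the input $(\tau,E)$ is $N$. We assume that $\tau$ admits at least one feature.

**Definition 3** (Table) The *extension* of a feature $F$ is $\mathrm{ext}(F)=\{I\in E\mid I\models F\}$. The *table* $\mathcal E$ is the set of all extensions, and $K=|\mathcal E|$. A feature set is *complete* if it contains exactly one feature for each member of $\mathcal E$.

Features are stored with common blocks and lists of blocks shared, that is, as a directed acyclic graph. A feature stored in this way can be evaluated on a new example bottom-up in polynomial time.

Suppose that $E$ is divided into classes $E^+$ and $E^-$. An extension $X$ is *$E^+$-redundant* if another extension $Y$ satisfies $X\cap E^+\subseteq Y$ and $Y\cap E^-\subseteq X$. It is *redundant* if the same also holds with the classes exchanged. This is the notion used by RELF, applied to a table without repeated columns. A complete feature set yields the non-redundant extensions, for any labelling, by pairwise comparison.

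*Example 1* Let $\tau$ consist of $item(-x)$ and $p_1(+x),\dots,p_m(+x)$, where $m\ge2$. Example $I_i$ contains $item(c_{ij})$ and $p_j(c_{ij})$ for every $j\ne i$. The feature $item(X)\wedge p_j(X)$ covers all examples except $I_j$. A feature with two different properties covers nothing. Thus $K=m+1$, although the intersections of extensions give all $2^m$ subsets of $E$.

## 3 Anchors

Let $V_a$ be the set of facts in $E$ that have the predicate of $a\in\tau$. For a fact $f$, let $f[j]$ be its $j$-th argument. For $T\subseteq V_a$, put $T[j]=\{f[j]\mid f\in T\}$. If $j$ is the input position of $a$, we also write $\mathrm{in}(T)$ for this set. Let $\mathrm{ex}(T)$ be the set of examples that contain a fact of $T$.

**Definition 4** (Domain) The *domain* $\mathrm{dom}(B)$ of an $a$-block $B$ is the set of all $f\in V_a$ such that some substitution maps $B$ into the example containing $f$ and maps the root of $B$ to $f$.

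For a feature we have $\mathrm{ext}(F)=\mathrm{ex}(\mathrm{dom}(F))$. Grafted blocks meet only in the root, so for $f\in V_a$,

$$f\in \mathrm{dom}(B)\iff f[j]\in \mathrm{in}(\mathrm{dom}(B'))\ \text{ for every output } j \text{ and every } B' \text{ grafted on } j. \tag{1}$$

Identifying the roots of two $a$-blocks gives an $a$-block whose domain is the intersection of their domains. Call $T\subseteq V_a$ *feasible* if it lies in the domain of some $a$-block. A feasible set therefore lies in a least such domain, denoted $\mathrm{cl}_a(T)$.

**Definition 5** (Anchor) An $a$-block $B$ is *anchored at* a feasible set $T$ if $\mathrm{dom}(B)=\mathrm{cl}_a(T)$.

There can be far more domains than extensions, and redundancy pruning need not remove them.

*Example 2* Let $\tau$ consist of $hasCar(-c)$, $hasLoad(+c,-l)$ and $p_{i,\beta}(+l)$ for $1\le i\le n$ and $\beta\in\{0,1\}$. An example has cars $c_{i,\beta}$, each with one load that has all properties except $p_{i,1-\beta}$. It also has a car $c_*$ with $n$ loads, of which the $i$-th has all properties except $p_{i,0}$ and $p_{i,1}$. Let $E$ consist of one positive and one negative copy of this example. Then $K=2$.

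For $z\in\{0,1\}^n$, the block
$$B_z=hasLoad(C,L)\wedge p_{1,z_1}(L)\wedge\dots\wedge p_{n,z_n}(L)$$
holds exactly for the cars $c_{i,z_i}$. Up to repeated atoms, it is the only block that holds for these cars and fails for $c_*$. On two identical examples with opposite labels, the redundancy rule of RELF (Kuželka and Železný 2011, Theorem 5) removes a block only if its set of cars is an intersection of those of other blocks. Hence all $2^n$ blocks $B_z$ survive.

## 4 Rank

We do not try to preserve the domain of a feature. We only look inside it for a small anchor that reaches the same examples.

**Definition 6** (Rank) The *rank* $\rho$ of $(\tau,E)$ is the least $r$ with the following property. For every root atom $a$ and every $a$-block $F$, there is $T\subseteq\mathrm{dom}(F)$ with $|T|\le r$ and $\mathrm{ex}(\mathrm{cl}_a(T))=\mathrm{ext}(F)$.

Both examples above have rank 1. We bound the rank by two standard parameters of the table.

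The *VC dimension* $d$ is the largest size of a set $S\subseteq E$ such that every subset of $S$ has the form $S\cap X$ with $X\in\mathcal E$.

The *Littlestone dimension* $L$ (Littlestone 1988) is defined recursively. A nonempty family has dimension at least 0. It has dimension at least $r+1$ if, for some example $I$, both its members containing $I$ and its members omitting $I$ form families of dimension at least $r$. A family of dimension at least $r$ has at least $2^r$ members.

**Theorem 1** *For every template and dataset,*
$$\rho\le L\le\log_2K\qquad\text{and}\qquad\rho\le c\,d\,2^{d},$$
*where $c$ is an absolute constant.*

If each example has only one fact that can match the root, the theorem follows from a classical argument. The subsets of a minimal anchor then give different extensions (Helmbold et al. 1990). In general, however, the root can match many facts, such as any atom of a molecule. After a fact is dropped from an anchor, its example may remain covered through another fact, and the argument fails. Nor can we first close the table under intersection, as Example 1 shows.

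Our proof colours each fact by its example. An exchange argument finds a closed set of facts that misses some colour and needs an anchor of size $r-1$. The closed sets inside it omit that colour, while the closed sets containing a fixed fact of that colour include it. Induction applies to both families.

## 5 Construction of anchored blocks

The reason anchors suit block-wise construction is that $r$ facts have at most $r$ constants in each argument position. A block anchored at these facts can therefore be assembled from blocks that also have anchors of size at most $r$.

Algorithm 1 keeps a current block $B(a,T)$ for each candidate anchor $T$. It also keeps a list $C(t,X)$ of blocks with input type $t$ that hold for all constants in $X$. We write $t_j$ for the type of the $j$-th argument of $a$.

**Algorithm 1** Anchor($r$)

1. Set $C(t,X)$ to the empty list for every type $t$ and every set $X$ of at most $r$ constants. Leave every $B(a,T)$ undefined.
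2. Repeat the following for pairs $(a,T)$ with $a\in\tau$, $T\subseteq V_a$ and $|T|\le r$, until no pair causes a change.
   - Skip the pair if $C(t_j,T[j])$ is empty for some output $j$ of $a$.
   - Form an $a$-block $B$ by grafting all blocks of $C(t_j,T[j])$ on each output $j$.
   - If $B(a,T)$ is undefined or its domain differs from $\mathrm{dom}(B)$, set $B(a,T)\leftarrow B$. In that case, if $a$ has an input of type $t$, also append $B$ to $C(t,\mathrm{in}(T))$.
3. Return the blocks $B(a,T)$.

**Theorem 2** *Algorithm 1 can be run in time $N^{r+O(1)}$. For $|T|\le r$, it defines $B(a,T)$ if and only if $T$ is feasible, and then $B(a,T)$ is anchored at $T$.*

## 6 Feature construction algorithm

Neither $\rho$ nor $K$ is known in advance. Algorithm 2 therefore increases $r$ until it can certify that no column is missing. Either of two tests suffices.

**Algorithm 2** Complete($\tau,E$)

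For $r=0,1,2,\dots$:

1. Run Anchor($r$).
2. Go through the features $B(a,T)$, where $a$ is a root atom, and output each one whose extension is new.
3. Stop if the chosen test succeeds.
   - *Counting test:* fewer than $2^r$ features have been output in total.
   - *Exchange test:* for every feature $B(a,T)$ with $|T|=r$, there is $T'\subseteq\mathrm{dom}(B(a,T))$ with $|T'|<r$ such that $B(a,T')$ has the same extension as $B(a,T)$.

The following is our main result.

**Theorem 3** *With either test, Algorithm 2 outputs a complete feature set.*

*(i) With the counting test it runs in time $N^{\log_2K+O(1)}$. For every $k\le K$, it outputs the $k$-th feature within time $N^{\log_2k+O(1)}$.*

*(ii) With the exchange test it runs in time $N^{2\rho+O(1)}$. This is polynomial when the VC dimension is bounded.*

*The constants in the exponents are absolute.*

## 7 Learning and cyclic features

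Bounded VC dimension makes a table small, but for general hypothesis classes it does not make fitting tractable (see the discussion in Benedikt and Mansutti 2026). For tree-like features it does.

**Theorem 4**

*(i) Let $\mathcal C$ be a class of inputs $(\tau,E)$ that is closed under deleting examples. Then either $\mathcal C$ contains, for every $m$, an input with $m$ examples and $K=2^m$, or complete feature sets can be constructed on $\mathcal C$ in polynomial time.*

*(ii) Suppose that the features of $\tau$ are PAC learnable on a set $\mathcal X$ of examples, with unlimited computation and a sample size depending only on accuracy and confidence. Then they are agnostically PAC learnable on $\mathcal X$ from a sample of polynomial size, in time polynomial in its total length, with a feature as the hypothesis.*

*(iii) Let $K^+$ be the number of extensions on $E^+$ alone. In time $N^{\log_2K^++O(1)}$ one can construct a set that contains, for each feature $F$, a feature covering the same positive examples as $F$ and no additional negative ones.*

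Part (iii) decides, in particular, whether some feature separates the classes. It replaces the exponent $|E^+|$ of the product method by $\log_2K^+$, which is never larger and can be exponentially smaller.

Because recursive templates are allowed, the results extend beyond tree-like features.

**Theorem 5** *Let the predicates have bounded arity, let $w\ge2$, and take as features all constant-free conjunctions of treewidth less than $w$. Define $K$, $L$ and $d$ for these features. A complete feature set, written as $w$-variable formulas with shared subformulas, can be constructed in time $N^{O(w(1+s))}$, where $s=\min\{L,\,d2^d\}\le\log_2K$.*

## 8 Lower bounds

A dataset with $k$ examples has $K\le2^k$. The first three parts of the next theorem therefore bound the exponent in Theorem 3(i) from below. We use the exponential time hypothesis (ETH) and its strong form (SETH) of Impagliazzo and Paturi (2001). ETH excludes time $2^{o(v)}$ for 3-SAT with $v$ variables. SETH excludes time $2^{(1-\delta)v}\mathrm{poly}(q)$, for any $\delta>0$, for CNF-SAT with $v$ variables and $q$ clauses.

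**Theorem 6**

*(i) For all $k,\ell\ge1$ there are an ordered template with $O(k\ell)$ atoms of arity at most 3, and $k$ examples with $O(k\ell2^\ell)$ facts each, such that every complete feature set contains at least $2^{k\ell}$ different blocks.*

*(ii) Under SETH, for every $k\ge2$ and $\varepsilon>0$, the table of an ordered template on $k$ examples cannot be computed in time $O(N^{k-\varepsilon})$. Under ETH, tables of ordered templates cannot be computed in time polynomial in $N+K$.*

*(iii) There is $c_1>0$ such that, for all large $k$, the table of a recursive template on $k$ examples cannot be computed in time $O(N^{c_1k})$.*

*(iv) Unless $\mathrm P=\mathrm{NP}$, there is no function $g$ such that the $R$ non-redundant extensions of an ordered template can always be listed in time $N^{g(R)}$.*

For fixed $k$ and growing $\ell$, part (i) requires $N^{k-o(1)}$ blocks. It applies to any algorithm that writes features as conjunctions or with shared blocks. For $\ell=k$ the table has at most $N$ columns, yet $N^{\Omega(\log N)}$ blocks are needed. Parts (i) and (iii) use no unproved assumption. Part (iv) explains our choice of the parameter $K$: it cannot be replaced by the number of non-redundant columns.

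## 9 Related work

Templates, blocks, grafting and pruning by domains are due to Kuželka and Železný (2011). Their domains contain input constants, whereas ours contain whole facts.

An anchored block is a form of least general generalization (Plotkin 1970). Constructing such generalizations as products is standard (Horváth and Turán 2001). In description logic they appear as model-based most specific concepts (Baader and Distel 2008; Guimarães et al. 2021). Algorithm 1 is a product construction with sharing. What is new is the bound on the number of factors needed for the whole table, and the tests that detect when this number has been reached.

Fitting one labelling is EXPTIME-complete for tree-like and bounded-treewidth queries (Barceló and Romero 2017; Funk et al. 2019). Ten Cate et al. (2023) give further complexity and size bounds. These are worst-case results in the input length and do not take the size of the table into account. The hardness of PAC learning conjunctive queries (ten Cate et al. 2024) concerns classes of unbounded VC dimension, so it is consistent with Theorem 4.

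The closest predecessor of Theorem 1 is the bound of Helmbold et al. (1990) on minimal spanning sets in intersection-closed classes. Together with products, it gives our upper bounds when each example has a single root fact. Floyd and Warmuth (1995) compress samples of any finite class to $\log_2K$ labelled examples. Their reconstruction assumes that the class is already known, so it cannot be used to discover the table. Our bound in terms of VC dimension adapts the minimax argument of Moran and Yehudayoff (2016), with closure in place of majority vote.

The reduction for Theorem 6(ii) splits the variables of a formula into groups, as in Pătraşcu and Williams (2010). Part (iv) is in the spirit of Haussler (1989). Part (iii) is a direct application of a theorem of Swernofsky and Wehar (2015).

## 10 Conclusions

Complete propositionalization with tree-like features has worst-case complexity $N^{\log_2K\pm O(1)}$, and it is polynomial under bounded VC dimension. Anchors achieve this because they preserve all columns without preserving all domains.

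These are complexity results, and we report no experiments. The algorithm is practical only when the rank is small, and the features it returns are most specific rather than shortest. We do not know whether the bound $\rho=O(d2^d)$ can be improved to a polynomial in $d$.

## Appendix: Theorems and proofs

Lemmas 1–3 concern a finite set $H$, a map $\chi:H\to E$, and a *closure operator* $\mathrm{cl}$ on $H$. Thus $T\subseteq\mathrm{cl}(T)=\mathrm{cl}(\mathrm{cl}(T))$, and $T\subseteq U$ implies $\mathrm{cl}(T)\subseteq\mathrm{cl}(U)$. Call $T\subseteq H$ *spanning* if $\chi(\mathrm{cl}(T))=\chi(H)$. Let $s(H)$ be the least size of a spanning set. The operator restricts to any closed set $H_0=\mathrm{cl}(U)$, and $s(H_0)$ refers to this restriction.

**Lemma 1** *If $s(H)\ge r$, then there is $U\subseteq H$ with $|U|=r$ and $s(\mathrm{cl}(U))=r$.*

*Proof* For $r=0$ take $U=\emptyset$. Otherwise, among the sets of size at most $r-1$, choose $T$ so that $\chi(\mathrm{cl}(T))$ is maximal under inclusion. Since $T$ is not spanning, some $f\in H$ has $\chi(f)\notin\chi(\mathrm{cl}(T))$. Put $U=T\cup\{f\}$. Then $\chi(\mathrm{cl}(U))$ strictly contains $\chi(\mathrm{cl}(T))$. By maximality, no set $T'$ of size at most $r-1$ satisfies $\chi(\mathrm{cl}(T'))=\chi(\mathrm{cl}(U))$. Hence $r\le s(\mathrm{cl}(U))\le|U|\le r$. □

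**Lemma 2** *If $s(H)\ge r$, then the family $\{\chi(\mathrm{cl}(T))\mid T\subseteq H,\ |T|\le r\}$ has Littlestone dimension at least $r$. In particular, it has at least $2^r$ members.*

*Proof* We use induction on $r$, for all closure operators at once. For $r=0$ the family is nonempty. Let $r\ge1$. Lemma 1 gives a set $U$ of size $r-1$ such that $H_0=\mathrm{cl}(U)$ has $s(H_0)=r-1$. Since $U$ is too small to span $H$, some $f\in H$ has $\chi(f)\notin\chi(H_0)$.

By induction applied to $H_0$, the sets $\chi(\mathrm{cl}(T))$ with $T\subseteq H_0$ and $|T|\le r-1$ form a family of dimension at least $r-1$. They all omit $\chi(f)$, because $\mathrm{cl}(T)\subseteq H_0$.

Next, $\mathrm{cl}'(T)=\mathrm{cl}(T\cup\{f\})$ is a closure operator on $H$. If $T$ is spanning for $\mathrm{cl}'$, then $T\cup\{f\}$ is spanning for $\mathrm{cl}$, so $|T|\ge r-1$. By induction, the sets $\chi(\mathrm{cl}(T\cup\{f\}))$ with $|T|\le r-1$ form a family of dimension at least $r-1$. They all contain $\chi(f)$.

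Both families lie in the family of the statement, which therefore has dimension at least $r$. □

Lemma 3 uses the minimax theorem and two further results.

- There is an absolute constant $c_0$ with the following property. For any family of VC dimension at most $d\ge1$ on a finite set, and any probability distribution on that set, some set of at most $c_0d$ points meets every member of probability at least $1/2$ (Haussler and Welzl 1987). We call such a set a *net*.
- If $\mathcal F$ has VC dimension at most $d$, then the dual family of sets $\{X\in\mathcal F\mid I\in X\}$, indexed by the points $I$, has VC dimension less than $2^{d+1}$ (Assouad 1983).

**Lemma 3** *If $\mathcal F=\{\chi(\mathrm{cl}(T))\mid T\subseteq H\}$ has VC dimension at most $d\ge1$, then $s(H)\le 2c_0^2d2^d$.*

*Proof* We may assume that $S=\chi(H)$ is nonempty. Let $\mathcal F_0$ consist of the sets $\chi(\mathrm{cl}(T))$ with $|T|\le c_0d$.

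Let $\mu$ be any distribution on $S$. The complements $S\setminus X$ with $X\in\mathcal F$ have VC dimension at most $d$, so they have a net $Y\subseteq S$ of size at most $c_0d$. Choose $T\subseteq H$ with $|T|=|Y|$ and $\chi(T)=Y$. The complement of $\chi(\mathrm{cl}(T))$ misses $Y$. Hence $\chi(\mathrm{cl}(T))$ is a member of $\mathcal F_0$ with probability greater than $1/2$.

By the minimax theorem, there is a distribution on $\mathcal F_0$ under which, for every $I\in S$, the set $\{X\in\mathcal F_0\mid I\in X\}$ has probability at least $1/2$. A net for these sets consists of at most $c_02^{d+1}$ members of $\mathcal F_0$, and their union is $S$. Each of them comes from a set $T$ of size at most $c_0d$. The union of these sets $T$ is spanning. □

**Proof of Theorem 1** Let $F$ be an $a$-block for a root atom $a$, and put $H=\mathrm{dom}(F)$. Every subset of $H$ is feasible, and $\mathrm{cl}_a$ is a closure operator on $H$. Let $\chi$ map each fact to its example. Each $\mathrm{cl}_a(T)$ is the domain of a feature, so each $\chi(\mathrm{cl}_a(T))$ belongs to $\mathcal E$. By Definition 6,
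$$\rho=\max_F s(\mathrm{dom}(F)).\tag{2}$$
Lemma 2 now gives $\rho\le L$, and $2^L\le K$ was noted in Sect. 4. Lemma 3 gives the second bound when $d\ge1$. If $d=0$, then $K=1$ and so $\rho=0$. □

**Proof of Theorem 2** The algorithm maintains two invariants:

- every block $B'$ in $C(t,X)$ satisfies $X\subseteq\mathrm{in}(\mathrm{dom}(B'))$;
- every block $B$ formed for $(a,T)$ satisfies $T\subseteq\mathrm{dom}(B)$.

The first implies the second by (1), and the second preserves the first when $B$ is appended. Thus $B(a,T)$ is defined only for feasible $T$. Lists only grow, so the domains of the successive blocks formed for $(a,T)$ only shrink. Each pair therefore causes at most $N$ changes, and the algorithm terminates.

We claim that, at termination, the following holds for every $a$-block $G$ and every $T\subseteq\mathrm{dom}(G)$ with $|T|\le r$:
$$B(a,T)\text{ is defined and }\mathrm{dom}(B(a,T))\subseteq\mathrm{dom}(G).$$

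We use induction on the size of $G$. Let $G'$ be a $b$-block grafted on output $j$ of $G$. By (1), $T[j]\subseteq\mathrm{in}(\mathrm{dom}(G'))$. Choosing one fact for each constant of $T[j]$ gives $U\subseteq\mathrm{dom}(G')$ with $|U|\le r$ and $\mathrm{in}(U)=T[j]$. By induction, $B(b,U)$ is defined and its domain lies in $\mathrm{dom}(G')$. This block was appended to $C(t_j,T[j])$.

Every output of $G$ carries some $G'$, so the pair $(a,T)$ is not skipped. By (1), the block $B$ formed from the final lists has $\mathrm{dom}(B)\subseteq\mathrm{dom}(G)$. Both statements are immediate if $a$ has no outputs. Since the pair causes no change, $B(a,T)$ is defined and has the same domain as $B$. This proves the claim. Taking $G$ with domain $\mathrm{cl}_a(T)$, and using the second invariant, shows that $B(a,T)$ is anchored at $T$.

It remains to bound the time. There are fewer than $N$ facts and fewer than $N$ constants. Hence there are at most $N^{r+1}$ pairs and at most $N^{r+1}$ lists. With each list, store the intersection of the sets $\mathrm{in}(\mathrm{dom}(B'))$ over its members. By (1), these intersections determine the domain of a newly formed block in time polynomial in $N$.

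Examine each pair once at the start. Examine it again only when one of its lists becomes nonempty or the stored intersection of that list shrinks. This happens at most $N$ times per list, and a pair uses at most $N$ lists. Because lists are only appended to, a new block can be recorded by pointers to their current ends. The total time is $N^{r+O(1)}$. □

**Proof of Theorem 3** By Theorem 2, the extensions output up to round $r$ are exactly the sets $\mathrm{ex}(\mathrm{cl}_a(T))$, where $a$ is a root atom, $T$ is feasible and $|T|\le r$. The output is therefore complete once $r\ge\rho$.

(i) If $\rho\ge r$, then (2) and Lemma 2 show that at least $2^r$ extensions have been output by the end of round $r$. So the counting test can succeed only when $\rho<r$, and then the output is complete. It succeeds at the latest in round $\lfloor\log_2K\rfloor+1$. Rounds $0,\dots,r$ take total time $N^{r+O(1)}$, which gives the first bound. After round $r=\lceil\log_2k\rceil$, either at least $2^r\ge k$ features have been output or the output is complete. This gives the second bound.

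(ii) We show that the exchange test succeeds in round $r$ if and only if $\rho<r$. If $\rho<r$, apply Definition 6 to each feature $B(a,T)$. If $\rho\ge r$, then (2) and Lemma 1 give a root atom $a$ and a feasible set $U$ of size $r$ with $s(\mathrm{cl}_a(U))=r$. The test then fails for $B(a,U)$.

Thus the algorithm stops in round $\rho+1$. Trying all pairs $T,T'$ in round $r$ takes time $N^{2r+O(1)}$, so the total time is $N^{2\rho+O(1)}$. Theorem 1 bounds $\rho$ in terms of $d$. □

**Proof of Theorem 4** (i) If the VC dimension is bounded on $\mathcal C$, apply Theorem 3(ii). Otherwise, for every $m$, some input has $m$ examples on which all subsets are realized. Deleting the other examples gives $K=2^m$.

(ii) Learnability implies that the features have finite VC dimension $d$ on $\mathcal X$ (Blumer et al. 1989). By uniform convergence (Vapnik and Chervonenkis 1971), it then suffices to minimize the training error on a sample of size polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$. The table of any sample has VC dimension at most $d$. Construct a complete feature set by Theorem 3(ii) and return a feature with the fewest errors.

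(iii) Run Algorithm 2 with the counting test on $E^+$. Its last round $r$ is at least the rank of $(\tau,E^+)$ and at most $\log_2K^++1$. Now run Anchor($r$) on all of $E$.

Let $F$ be a feature with root atom $a$. By Definition 6 applied to $E^+$, there is a set $T\subseteq\mathrm{dom}(F)$ of at most $r$ facts such that every $a$-block whose domain contains $T$ covers all of $\mathrm{ext}(F)\cap E^+$. The feature $B(a,T)$ is such a block. Its domain lies in $\mathrm{dom}(F)$, so it covers no example outside $\mathrm{ext}(F)$. □

**Proof of Theorem 5** Up to logical equivalence, the conjunctions of treewidth less than $w$ are exactly the sentences built from atoms over $x_1,\dots,x_w$ by conjunction and existential quantification (Dalmau et al. 2002). We include the empty conjunction. We may assume that each example has a constant, adding an unused one if necessary.

Replace each example $I$ by an example whose constants are the $w$-tuples $u$ of constants of $I$. Its facts are:

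- $root(u)$ and $true(u)$ for all $u$;
- $step_i(u,u')$ whenever $u$ and $u'$ agree outside position $i$;
- $p_{i_1\dots i_n}(u)$ whenever $p(u_{i_1},\dots,u_{i_n})\in I$.

Use the template with atoms $root(-t)$, $true(+t)$, $step_i(+t,-t)$ and $p_{i_1\dots i_n}(+t)$. Read $root$ as $\exists x_1\dots\exists x_w$, read $step_i$ as $\exists x_i$, and read $p_{i_1\dots i_n}$ as $p(x_{i_1},\dots,x_{i_n})$. Read $true$ as the empty conjunction, and conjoin the blocks grafted on a common variable.

By structural induction, a block holds for a tuple $u$ exactly when its formula holds in $I$ under the assignment $u$. Every sentence of the form above is equivalent to the reading of a feature. The two tables therefore coincide. The new input has length $N^{O(w)}$, and the result follows from Theorems 1 and 3(ii). □

**Proof of Theorem 6** (i) Put $M=k\ell$. The template consists of:

- $root(-t_0)$ and $end(+t_{2M})$;
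- $split(+t_{i-1},-t_i,-t_i)$ for $1\le i\le M$;
- $bit_\beta(+t_{M+i-1},-t_{M+i})$ for $1\le i\le M$ and $\beta\in\{0,1\}$.

Partition $\{1,\dots,M\}$ into sets $P_1,\dots,P_k$ of size $\ell$. Example $I_h$ has constants $(i,u)$, where $0\le i\le2M$ and $u\in\{0,1\}^{P_h}$. Let $u^{i,\beta}$ be $u$ with bit $i$ set to $\beta$ if $i\in P_h$, and let it be $u$ otherwise. The facts of $I_h$, for all $u$ and $1\le i\le M$, are:

- $root((0,\mathbf 0))$ and $end((2M,u))$;
- $split((i-1,u),(i,u^{i,0}),(i,u^{i,1}))$;
- $bit_\beta((M+i-1,u),(M+i,u))$ whenever $i\notin P_h$ or $u_i=\beta$.

Take a complete binary tree of $split$ atoms of depth $M$ below the root. Below the leaf with address $z\in\{0,1\}^M$, attach a chain of $bit$ atoms spelling $z$, followed by $end$. This feature covers all examples. Hence every complete set contains some feature $F$ with $\mathrm{ext}(F)=E$.

Every output variable of $F$ carries a block. So for each $z\in\{0,1\}^M$ we can descend through $M$ $split$ atoms, taking the first or second output according to $z_i$, and reach a variable $Y_z$. Any substitution mapping $F$ into $I_h$ sends $Y_z$ to $(M,z|_{P_h})$. Consequently every chain of $M$ $bit$ atoms below $Y_z$ agrees with $z$ on $P_h$. This holds for all $h$, so every such chain spells $z$. Blocks grafted on $Y_z$ and $Y_{z'}$ therefore differ when $z\ne z'$, even up to renaming variables. Thus $F$ contains at least $2^M$ different blocks.

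(ii) Take a CNF formula with $v$ variables and $q$ clauses. Split its variables into $k$ groups of size at most $\lceil v/k\rceil$. The template consists of $root(-t,\dots,-t)$ with $q$ outputs, and of $sat_1(+t),\dots,sat_k(+t)$.

Example $I_h$ has constants 0 and 1. It contains $sat_i(1)$ for all $i$, and $sat_i(0)$ for all $i\ne h$. For each assignment $\alpha$ to group $h$, it also contains $root(u_1,\dots,u_q)$, where $u_j=1$ exactly when $\alpha$ makes a literal of clause $j$ true.

A feature specifies, for each clause $j$, a nonempty set $G_j$ of indices $i$ such that $sat_i$ is grafted on output $j$. It covers $I_h$ exactly when some assignment to group $h$ satisfies all clauses $j$ with $h\in G_j$. If a feature covers all examples, these $k$ assignments together satisfy the formula. Conversely, given a satisfying assignment, let $G_j$ consist of one group that satisfies clause $j$. Hence $E\in\mathcal E$ if and only if the formula is satisfiable.

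The input has length $N=2^{v/k}\mathrm{poly}(k,q)$. For fixed $k$, time $O(N^{k-\varepsilon})$ with $0<\varepsilon<1$ would decide satisfiability in time $2^{(1-\varepsilon/k)v}\mathrm{poly}(q)$, contrary to SETH. For 3-SAT and $k=\lceil\sqrt v\rceil$, we have $N+K=2^{O(\sqrt v)}$. Time polynomial in $N+K$ would then contradict ETH.

(iii) Swernofsky and Wehar (2015) prove that, for some $c_2>0$ and all large $k$, nonemptiness of the intersection of $k$ tree automata of total size $n$ cannot be decided in time $O(n^{c_2k})$.

Given such automata, use the template with $root(-t)$ and one atom $f(+t,-t,\dots,-t)$ for each symbol $f$, having as many outputs as $f$ has arguments. Each automaton becomes an example. It contains $root(q)$ for every accepting state $q$, and $f(q,q_1,\dots,q_j)$ for every transition $f(q_1,\dots,q_j)\to q$.

A feature with exactly one block on each output variable represents a tree, and it covers an example exactly when the automaton accepts that tree. Every feature contains a feature of this kind as a subconjunction. Hence $E\in\mathcal E$ if and only if the intersection is nonempty. The reduction takes polynomial time of a degree independent of $k$, and the claim follows.

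(iv) Use the construction of (ii) with $k=v$, which has polynomial size, and label its examples positive. Add template atoms $other(-t')$ and $mark(+t')$, and one negative example $\{other(c),mark(c)\}$. Then $E^-$ is an extension, and $E^+$ is an extension exactly when the formula is satisfiable.

In the satisfiable case, $E^+$ and $E^-$ are non-redundant and make every other extension redundant, so $R=2$. Run the supposed algorithm for $N^{g(2)}$ steps, and accept if it halts with $E^+$ in its output. This decides satisfiability in polynomial time. □
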